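# Proportioning with second-order information terminates in a linear number of iterations for bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportioning with second-order information (PSOI) is an active-set algorithm for strictly convex box constrained quadratic programming. Šantin, Jarošová, Havlena and Dostál proved that it converges. We show that, in exact arithmetic, the unchanged algorithm converges R-linearly and reaches the exact solution in $O(n)$ iterations, where $n$ is the number of variables. The constants depend only on the condition number $\kappa$ of the Hessian and on the two normalized parameters of the algorithm. No nondegeneracy is assumed, and the order $n$ is sharp. For arbitrary boxes and parameters, our constants grow exponentially with $\kappa$. We also give bounds polynomial in $\kappa$. These are quadratic in $n$ in general, and linear in $n$ if the box has equal sides or the proportioning parameter is $6\sqrt\kappa$. For input constrained model predictive regulation of a Schur stable plant, the iteration bound is independent of the horizon and logarithmic in the norms of the state and the initial iterate.

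**Keywords:** quadratic programming; model predictive control; active-set strategy; finite termination

**AMS Subject Classification:** 90C20; 90C60; 93B45

## 1. Introduction

We study the problem of finding the minimizer $z^*$ of

$$
\min_{z\in\Omega}q(z),\qquad q(z)=\tfrac12 z^THz+h^Tz,\qquad \Omega=\{z\in\mathbb R^n:\underline z\le z\le\bar z\},\tag{1}
$$

where $H$ is symmetric positive definite with spectral condition number at most $\kappa$, and $d=\bar z-\underline z$ has finite positive entries. In model predictive control (MPC), such a problem has to be solved within every sampling period, each time with a new vector $h$. One therefore wants iteration bounds that hold uniformly in $h$.

The PSOI algorithm of Šantin, Jarošová, Havlena and Dostál [16] was designed for this setting. It uses a test with a parameter $\Gamma>0$ to choose between a projected Newton step and a proportioning step of length $\alpha\in(0,2\|H\|^{-1})$. Their main result [16, Theorem 6.2] states that the iterates converge to $z^*$. It gives neither a rate nor termination.

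Proportioning goes back to Friedlander and Martínez [7] and Dostál [4]. The closest quantitative results concern the MPRGP algorithm of Dostál and Schöberl [5]; see [10] for a recent account. MPRGP has a linear rate in terms of $\kappa$, and it terminates on degenerate problems if $\Gamma$ is large enough. Its rate rests on a guaranteed decrease of $q$ in a gradient projection step. PSOI has no such step. It projects the Newton direction, which can stop being a descent direction as soon as a bound is met [2].

Fast gradient methods [11,15] reach accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, and the interior-point method of [20] takes $O(\sqrt n\log(n/\varepsilon))$ iterations. These bounds concern approximate solutions.

For exact solutions, the worst-case iteration count of some active-set methods can be computed off-line for a given parametric problem [1]. Pivoting methods with a linear number of steps are known for special classes, such as M-matrices and diagonally dominant matrices [6,13]. Bounds independent of the linear term were obtained, for specially constructed algorithms, by Tardos [18], Granot and Skorin-Kapov [8], and recently Cui, Li and Miao [3].

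In this paper, we prove under the hypotheses of [16, Theorem 6.2] that PSOI has a linear rate independent of $n$ and stops at $z^*$ after $O(n)$ iterations, with constants depending only on $\kappa$, $\Gamma$ and $\alpha\|H\|$. For fixed $\alpha\|H\|$ we obtain the following bounds, valid for every $h$ and every feasible initial point.

| Box | $\Gamma$ | Iterations to reach $z^*$ |
|---|---|---|
| arbitrary | any fixed value | $n\exp(O(\kappa\log^2 2\kappa))$ |
| arbitrary | any fixed value | $O(n^2\kappa^2\log^2 2n\kappa)$ |
| arbitrary | $6\sqrt\kappa$ | $O(n\kappa^2\log^2 2\kappa)$ |
| equal sides | any fixed value | $O((n+\kappa\sqrt n)\kappa^2\log^2 2\kappa)$ |

For every $\kappa>1$, some problems require at least $n$ iterations. We know of no published bound linear in $n$ for a primal active-set method on the whole class of problems (1) with bounded condition number. All our results assume exact arithmetic. We do not claim that the dependence on $\kappa$ is sharp; for approximate solutions it is worse than that of [5,11].

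The proof has two parts. First we show that a run of Newton steps cannot move far unless $q$ decreases, either during the run or in the proportioning step that follows it. This gives the rate. Then we show that PSOI skips every range of error sizes that contains no slack or multiplier of $z^*$. The underlying principle, that an accurate approximation settles the status of some constraints, is that of [8,18], and skipping empty ranges of scale is the idea of the layered steps of Vavasis and Ye [19]. Here both occur only in the analysis.

Section 2 recalls the MPC problem. Section 3 contains the estimates for single steps, and Section 4 states the algorithm. Section 5 proves the main results, Section 6 applies them to MPC, and Section 7 concludes.

## 2. Model predictive control

The regulator problem of [16] with horizon $N$ and current state $x$ reads

$$
\begin{aligned}
\min\ &\tfrac12x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right)\\
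\text{s.t. }&x_0=x,\qquad x_{k+1}=Ax_k+Bu_k,\qquad \underline u\le u_k\le\bar u .
\end{aligned}\tag{2}
$$

Here $u_k\in\mathbb R^{n_u}$ and $\underline u<0<\bar u$. The matrix $R$ is symmetric positive definite, and $P,Q$ are symmetric positive semidefinite. Eliminating the states gives (1) with $z=(u_0,\dots,u_{N-1})$ and $n=Nn_u$.

Suppose that $A$ is Schur stable, that is, its spectral radius is less than one. The linear maps from $z$ and from $x$ to $(x_1,\dots,x_N)$ have norms at most $\sum_{k\ge0}\|A^kB\|$ and $\sum_{k\ge1}\|A^k\|$, respectively. Hence there is $c_1$, independent of $N$ and $x$, such that

$$
\lambda_{\min}(R)\le\lambda_{\min}(H)\le\|H\|\le c_1,\qquad \|h\|\le c_1\|x\|.\tag{3}
$$

The structure of (2) is used only in Section 6.

## 3. Basic ingredients

Dividing $q$ by $\|H\|$ and multiplying $\alpha$ by $\|H\|$ does not change the iterates of PSOI. **We therefore assume $\|H\|=1$ and $\alpha\in(0,2)$**, and put

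$$c=\alpha(1-\alpha/2)\in(0,\tfrac12].$$

The Euclidean norm and the energy norm $\|v\|_H=(v^THv)^{1/2}$ then satisfy

$$
\|Hv\|\le\|v\|_H\le\|v\|\le\sqrt\kappa\,\|v\|_H.\tag{4}
$$

For an index set $\mathcal S$, the $n$-vector $v_{\mathcal S}$ equals $v$ on $\mathcal S$ and vanishes elsewhere. The Euclidean projection onto $\Omega$ is denoted by $\mathcal P_\Omega$.

### 3.1 Quantitative form of the KKT conditions

For $z\in\Omega$, let $g=g(z)=Hz+h$, and write $g^*=g(z^*)$. The active set $\mathcal A=\mathcal A(z)$ consists of the indices at which $z$ is at a bound. Its complement is the free set $\mathcal F=\mathcal F(z)$.

The *free gradient* is $\varphi=g_{\mathcal F}$. The *chopped gradient* $\beta$ has entries $\min\{g_i,0\}$ at lower bounds, $\max\{g_i,0\}$ at upper bounds, and zero on $\mathcal F$. The *projected gradient* is $\nu=\varphi+\beta$. We put

$$r(z)=\|\nu(z)\|,\qquad E(z)=q(z)-q(z^*).$$

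Let $\Lambda(z)$ be the cone of vectors that are nonnegative where $z_i=\underline z_i$, nonpositive where $z_i=\bar z_i$, and zero on $\mathcal F$. Then

$$
r(z)=\operatorname{dist}(g(z),\Lambda(z)).\tag{5}
$$

If $y\in\Omega$ agrees with $z$ on $\mathcal A(z)$, then $\Lambda(z)\subseteq\Lambda(y)$, and so

$$
r(y)\le r(z)+\|y-z\|_H.\tag{6}
$$

We also use the standard error bound [16, Section 4.1]

$$
\|z-z^*\|_H^2\le 2E(z)\le\kappa\,r(z)^2 .\tag{7}
$$

It follows by expanding $q$ at $z^*$ and at $z$, since $(g^*)^T(z-z^*)\ge0$ and $g^T(z^*-z)\ge\nu^T(z^*-z)$.

### 3.2 Face problem solution

The Newton direction $p$ at $z$ is defined by $p_{\mathcal A}=0$ and $(Hp)_{\mathcal F}=\varphi$. The point $\tilde z=z-p$ need not be feasible. Every $y\in\mathbb R^n$ with $y_{\mathcal A}=z_{\mathcal A}$ satisfies

$$
q(y)=q(\tilde z)+\tfrac12\|y-\tilde z\|_H^2,\qquad g(y)_{\mathcal F}=(H(y-\tilde z))_{\mathcal F}.\tag{8}
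$$

The Newton decrement $\omega(z)=\|p\|_H$ satisfies $\omega(z)^2=\varphi^Tp=2(q(z)-q(\tilde z))$. By (4),

$$
\|\varphi\|\le\omega(z)\le\sqrt\kappa\,\|\varphi\|.\tag{9}
$$

### 3.3 Proportioning step

The proportioning step is $z^+=\mathcal P_\Omega(z-\alpha\beta)=z-\alpha\tilde\beta$, where

$$\tilde\beta_i=\operatorname{sign}(\beta_i)\min\{|\beta_i|,d_i/\alpha\}.$$

We put $\chi(z)=(\tilde\beta^T\beta)^{1/2}$, so that $\|\tilde\beta\|\le\chi(z)$. The first estimate below is the computation of [16, Lemma 6.1].

**Lemma 3.1.** *A proportioning step satisfies*

$$q(z)-q(z^+)\ge c\,\chi(z)^2,\qquad r(z^+)\le\|\varphi(z)\|+\chi(z).$$

*Proof.* The decrease equals $\alpha\tilde\beta^T\beta-\frac12\alpha^2\|\tilde\beta\|_H^2\ge c\chi(z)^2$.

Next let $\lambda=g-\varphi-\tilde\beta$. We claim that $\lambda\in\Lambda(z^+)$. On $\mathcal F$ we have $\lambda_i=0$. If $i\in\mathcal A$ and $\beta_i=0$, the coordinate does not move and $\lambda_i=g_i$ has the required sign. If $\beta_i\ne0$, then $\lambda_i=\beta_i-\tilde\beta_i$. This is nonzero only if the coordinate moves to the opposite bound, where the sign of $\beta_i$ is the required one.

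By (5) and $\|I-\alpha H\|\le1$,

$$r(z^+)\le\|g(z^+)-\lambda\|=\|\varphi+(I-\alpha H)\tilde\beta\|\le\|\varphi\|+\|\tilde\beta\|.\qquad\blacksquare$$

### 3.4 Projected line search

Let $\varphi(z)\ne0$. The projected line search [12, Chapter 16], [16, Section 4.6] finds the first local minimizer of the piecewise quadratic function $\psi(s)=q(\mathcal P_\Omega(z-sp))$. Thus it returns

$$z^+=\mathcal P_\Omega(z-tp),\qquad t=\min\{s\ge0:\psi'_+(s)\ge0\}.$$

We call this a *Newton step*. We have $t>0$, and $\psi$ decreases on $[0,t]$. If $\tilde z\in\Omega$, then $t=1$ and $z^+=\tilde z$ by (8). The definition therefore covers both the expansion step and the full step of [16].

For $i\in\mathcal F$, let $t_i\in(0,\infty]$ be the value of $s$ at which $z_i-sp_i$ reaches a bound. Put

$$\mathcal F^+=\{i\in\mathcal F:t_i>t\}=\mathcal F(z^+),\qquad \mathcal F^-=\{i\in\mathcal F:t_i\ge t\}.$$

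The inequalities $\psi'_+(t)\ge0\ge\psi'_-(t)$ read

$$
g(z^+)^Tp_{\mathcal F^+}\le0\le g(z^+)^Tp_{\mathcal F^-}.\tag{10}
$$

**Lemma 3.2.** *A Newton step satisfies*

$$\omega(z^+)^2\le(1-\kappa^{-1})\,\omega(z)^2,\qquad \|z^+-\tilde z\|_H\le\operatorname{dist}(\tilde z,\Omega).$$

*Proof.* Let $w=z^+-\tilde z$. Put $\mathcal S=\mathcal F^+$ if $t\le1$, and $\mathcal S=\mathcal F^-$ otherwise. Then $w_{\mathcal S}=(1-t)p_{\mathcal S}$, so (8) and (10) give $w_{\mathcal S}^THw\le0$. For $v=w-w_{\mathcal S}$ we get $\|w\|_H^2\le v^THw$, and hence

$$\|w\|_H\le\|v\|_H\le\|v\|.$$

Let $\tilde z^+$ be the solution of the face problem at $z^+$. Since $\mathcal F^+\subseteq\mathcal S$, the vector $\tilde z^+-\tilde z$ agrees with $v$ outside $\mathcal S$. Thus $\|\tilde z^+-\tilde z\|\ge\|v\|\ge\|w\|_H$. By (8) and (4),

$$\omega(z^+)^2=2\bigl(q(z^+)-q(\tilde z^+)\bigr)=\|w\|_H^2-\|\tilde z^+-\tilde z\|_H^2\le(1-\kappa^{-1})\|w\|_H^2.$$

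Moreover, $\|w\|_H\le\omega(z)$ because $q(z^+)\le q(z)$. This proves the first estimate.

If $t\le1$, every $i\in\mathcal F\setminus\mathcal S$ has $t_i\le1$, so $z_i^+=\mathcal P_\Omega(\tilde z)_i$. Hence $\|w\|_H\le\|v\|\le\operatorname{dist}(\tilde z,\Omega)$. If $t>1$, then $\psi(t)\le\psi(1)$, and (8) gives $\|w\|_H\le\|\mathcal P_\Omega(\tilde z)-\tilde z\|_H\le\operatorname{dist}(\tilde z,\Omega)$. ∎

The next lemma shows that a long Newton step with a small decrease of $q$ leaves a large value of $\chi$.

**Lemma 3.3.** *For a Newton step, let $\delta=\|z-z^+\|_H$ and $D=q(z)-q(z^+)$. Then*

$$\delta\le\sqrt{2D}+4\sqrt\kappa\,\chi(z^+),\qquad \chi(z)\le\chi(z^+)+\delta.$$

*Proof.* Write $y=z-z^+$, $g^+=g(z^+)$, $\beta^+=\beta(z^+)$ and $\chi^+=\chi(z^+)$. Then $D=(g^+)^Ty+\delta^2/2$. Since $y_{\mathcal F^-}=tp_{\mathcal F^-}$, (10) gives $(g^+)^Ty_{\mathcal F^-}\ge0$.

If $i\in\mathcal F\setminus\mathcal F^-$, then $z_i^+$ is at its lower bound when $y_i>0$ and at its upper bound when $y_i<0$. In both cases $g_i^+y_i\ge-|\beta_i^+||y_i|$. Therefore

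$$\tfrac12\delta^2\le D+\sum_i|\beta_i^+||y_i|.$$

The indices with $\alpha|\beta_i^+|\le d_i$ contribute at most $\chi^+\|y\|\le\sqrt\kappa\chi^+\delta$ to the sum. For the others, $|y_i|\le d_i=\alpha|\tilde\beta_i(z^+)|$, so they contribute at most $2(\chi^+)^2$. It follows that

$$(\delta-\sqrt\kappa\chi^+)^2\le2D+(\kappa+4)(\chi^+)^2.$$

This gives the first estimate, since $\sqrt\kappa+\sqrt{\kappa+4}\le4\sqrt\kappa$.

The number $\chi(z)$ is the Euclidean norm of the vector with entries $f_i(|\beta_i(z)|)$, where $f_i(s)=(s\min\{s,d_i/\alpha\})^{1/2}$ is 1-Lipschitz on $[0,\infty)$. On $\mathcal A$ we have $|\beta_i(z)-\beta_i^+|\le|(Hy)_i|$, and on $\mathcal F$ we have $\beta_i(z)=0$. Hence $\chi(z)\le\chi^++\|Hy\|\le\chi^++\delta$. ∎

## 4. Algorithm

A point $z\in\Omega$ is *proportional* if $\|\beta(z)\|\le\Gamma\|\varphi(z)\|$. The following is [16, Algorithm 1], run until the KKT conditions hold exactly.

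> **Algorithm 1 (PSOI).** Choose $z^0\in\Omega$, $\Gamma>0$ and $\alpha\in(0,2\|H\|^{-1})$. For $k=0,1,\dots$:
>
> 1. If $\nu(z^k)=0$, stop.
> 2. If $z^k$ is proportional, obtain $z^{k+1}$ by a Newton step.
> 3. Otherwise, obtain $z^{k+1}$ by a proportioning step.

Let $k^*\le\infty$ be the first index with $z^{k^*}=z^*$. We put $z^k=z^*$ for $k>k^*$ and count these trivial steps as Newton steps; they satisfy Lemmas 3.2 and 3.3. We write $r_k=r(z^k)$ and $E_k=E(z^k)$. The sequence $E_k$ is nonincreasing.

For the analysis, define

$$
\theta_0=\frac1{\sqrt{1+\Gamma^2}},\qquad \theta=\frac{1+\theta_0}2,\qquad \ell=\left\lceil\kappa\ln\bigl(4\kappa(1+\Gamma^2)\bigr)\right\rceil,\qquad C=\frac{3\sqrt{\kappa/c}}{1-\theta_0}.\tag{11}
$$

We divide the iterations into consecutive *cycles*, the first of which starts at $0$. Consider a cycle that starts at $a$.

- If $z^a,\dots,z^{a+\ell}$ are all proportional, it ends at $a'=a+\ell$.
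- Otherwise, let $z^b$ be the first of these points that is not proportional. The cycle ends at $a'=b+1$.

Each cycle has at most $\ell+1$ steps. For $M\ge1$, we call the cycle *$M$-regular* if

$$
r_{a'}\le\theta r_a+M\sqrt{D/c},\qquad\text{where } D=E_a-E_{a'}.\tag{12}
$$

With $M$ we associate the constants

$$
K=\frac{\kappa M^2}{c(1-\theta)^2},\qquad J=\lceil7K\ln K\rceil,\qquad T=2J(\ell+1).\tag{13}
$$

Since $c\le\frac12$ and $1-\theta=(1-\theta_0)/2<\frac12$, we have $K\ge8\kappa$ and $C^2\le9K/4$.

## 5. Convergence

### 5.1 Decrease over a cycle

Suppose that $z^b$ is reached from $z^a$ by any number of Newton steps, possibly none, and is not proportional. Then $\|\varphi(z^b)\|\le\theta_0r_b$. Lemma 3.1 and (6) give

$$
r_{b+1}\le\theta_0\bigl(r_a+\|z^b-z^a\|_H\bigr)+\chi(z^b),\qquad \chi(z^b)\le\sqrt{(E_b-E_{b+1})/c}.\tag{14}
$$

**Lemma 5.1.** *Every cycle is $M$-regular for each of the following choices:*

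*(a) $M=2(5\sqrt\kappa)^\ell$;*

*(b) $M=3\sqrt n$;*

*(c) $M=1$, provided that $\Gamma\ge6\sqrt\kappa$.*

*Proof.* If $z^a,\dots,z^{a+\ell}$ are proportional, then (9) and Lemma 3.2 give

$$r_{a+\ell}^2\le(1+\Gamma^2)\,\omega(z^{a+\ell})^2\le(1+\Gamma^2)e^{-\ell/\kappa}\kappa r_a^2\le r_a^2/4.$$

Thus (12) holds for every $M$. It remains to consider a cycle that ends with a proportioning step at $z^b$. Let $\delta_k=\|z^{k+1}-z^k\|_H$.

(a) For $a\le k\le b$, put

$$\eta_k=\sqrt D+\chi(z^b)+\sum_{j=k}^{b-1}\delta_j.$$

For $k<b$, the second estimate of Lemma 3.3 gives $\chi(z^{k+1})\le\eta_{k+1}-\sqrt D$. The first then gives $\delta_k\le4\sqrt\kappa\,\eta_{k+1}$, so $\eta_k\le5\sqrt\kappa\,\eta_{k+1}$. Since $\eta_b\le2\sqrt{D/c}$ and $b-a\le\ell$, (14) yields

$$r_{b+1}\le\theta_0r_a+\eta_a\le\theta r_a+2(5\sqrt\kappa)^\ell\sqrt{D/c}.$$

(b) A Newton step that activates no bound ends at $\tilde z$, where $\varphi=0$, so it is the last Newton step of the cycle. Each Newton step starts with a nonempty free set. Hence $b-a\le n$.

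Every linear piece of the search paths from $z^a$ to $z^b$ ends with the activation of a bound or with the end of a step. There are thus at most $2n$ pieces. Along a piece from $y$ to $y'$, the function $q$ decreases, so $g(y')^T(y-y')\ge0$ and $q(y)-q(y')\ge\frac12\|y-y'\|_H^2$. The Cauchy–Schwarz inequality gives $\|z^b-z^a\|_H\le2\sqrt{nD}$, and (14) implies (12).

(c) By (7) and $E_b\le E_a$, we have $\|z^b-z^a\|_H\le2\sqrt\kappa\,r_a$. Since $\theta_0(1+2\sqrt\kappa)\le\frac12$, (14) implies (12). ∎

**Lemma 5.2.** *For all $k\ge j$, we have $r_k\le Cr_j$. If $z^k$ is reached from $z^j$ by $i$ consecutive $M$-regular cycles, then*

$$r_k^2\le Ke^{-i/K}r_j^2.$$

*In particular, $r_k\le K^{-3}r_j$ if $i=J$.*

*Proof.* Put $\epsilon=\sqrt{2E_j}\le\sqrt\kappa\,r_j$. By (7), any two iterates with indices at least $j$ are at energy distance at most $2\epsilon$. Split the iterations from $j$ on after each proportioning step. By (14), successive starting indices $a,a'$ of the resulting parts satisfy

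$$r_{a'}\le\theta_0r_a+\bigl(2\theta_0+(2c)^{-1/2}\bigr)\epsilon.$$

Within a part, $r_k\le r_a+2\epsilon$ by (6). Summing the geometric series gives

$$r_k\le r_j+\frac{2+(2c)^{-1/2}}{1-\theta_0}\,\epsilon\le\frac{4\sqrt\kappa}{\sqrt{2c}\,(1-\theta_0)}\,r_j\le Cr_j.$$

For the second claim, let $\gamma=c(1-\theta)/M^2\le\frac14$ and $V_k=E_k+\gamma r_k^2$. By (7), $\gamma r_k^2\le V_k\le\kappa r_k^2$. By convexity of the square, (12) implies $\gamma r_{a'}^2\le\gamma\theta r_a^2+D$. Hence

$$V_{a'}\le V_a-\gamma(1-\theta)r_a^2\le(1-K^{-1})V_a.$$

The claim follows because $\kappa/\gamma\le K$. ∎

### 5.2 Margins of the solution

The *margins* of (1) are the nonzero numbers among

$$z_i^*-\underline z_i,\qquad \bar z_i-z_i^*,\qquad |g_i^*|\qquad(i=1,\dots,n),$$

counted with multiplicity. By complementarity, there are at most $2n$ of them. For $s\ge0$, let $m(s)$ be the number of margins $\tau\le s$, and put

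$$\sigma(s)=\Bigl(\sum_{\tau\le s}\tau^2\Bigr)^{1/2},\qquad s_j=2\kappa\sup_{k\ge j}r_k.$$

The sequence $s_j$ is nonincreasing, and $s_j\le2\kappa Cr_j$ by Lemma 5.2.

**Lemma 5.3.** *If $k>j$ and $r_k\le r_j/(2\kappa)$, then $r_k\le5\kappa C\sigma(s_j)$.*

*Proof.* Write $\sigma=\sigma(s_j)$. We first show that every iterate $z$ with index at least $j$ satisfies

$$
\|(z-z^*)_{\mathcal A}\|\le\sigma,\qquad \|g^*_{\mathcal F}\|\le\sigma,\qquad r(z)\le\|z-z^*\|_H+\sigma.\tag{15}
$$

By (4) and (7), $\|z-z^*\|\le\kappa r(z)\le s_j$. For $i\in\mathcal A$, the number $|z_i-z_i^*|$ is zero or a margin. This gives the first inequality.

Let $\mathcal W=\{i:z_i\ne z_i^*\}$. If $i\in\mathcal W$ and $g_i^*>0$, then $z_i>\underline z_i$, so $g_i\le\nu_i$. Thus

$$g_i^*\le r(z)+\|g-g^*\|\le(1+\sqrt\kappa)r(z)\le s_j.$$

The case $g_i^*<0$ is symmetric, and hence $\|g^*_{\mathcal W}\|\le\sigma$. The second inequality follows because $g^*$ vanishes on $\mathcal F\setminus\mathcal W$. The third follows from (5), because $g^*-g^*_{\mathcal W}\in\Lambda(z)$.

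Suppose that one of the steps between $z^j$ and $z^k$ is a Newton step $z\to z^+$. The vector $y=\tilde z-z^*$ satisfies $y_{\mathcal A}=(z-z^*)_{\mathcal A}$ and $(Hy)_{\mathcal F}=-g^*_{\mathcal F}$. By (15),

$$\kappa^{-1}\|y\|^2\le y^THy=y_{\mathcal A}^THy-y^Tg^*_{\mathcal F}\le2\sigma\|y\|.$$

Lemma 3.2 now gives

$$\|z^+-z^*\|_H\le\operatorname{dist}(\tilde z,\Omega)+\|y\|\le2\|y\|\le4\kappa\sigma.$$

Thus $r(z^+)\le5\kappa\sigma$ by (15), and Lemma 5.2 proves the claim.

Otherwise, all these steps are proportioning steps. They do not move the coordinates in $\mathcal F(z^j)$. Hence

$$\|z^j-z^*\|\le\sigma+\|z^k-z^*\|\le\sigma+\kappa r_k\le\sigma+r_j/2.$$

By (15), $r_j\le2\sigma+r_j/2$. Therefore $r_j\le4\sigma$ and $r_k\le4C\sigma$. ∎

We group the cycles into consecutive *blocks* of $2J$ cycles, so that a block has at most $T$ steps. A block is *$M$-regular* if all its cycles are.

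**Lemma 5.4.** *Suppose that a block starts at $j$ and that $s_j\le s$. Among the $M$-regular blocks from $j$ on, at most $1+\frac43m(s)$ start at a point different from $z^*$.*

*Proof.* Consider an $M$-regular block that starts at $j_1$, completes $J$ cycles at $k$, and ends at $j_2$. Lemma 5.2 gives $r_k\le K^{-3}r_{j_1}\le r_{j_1}/(2\kappa)$. By Lemma 5.3 and $r_k\le s_{j_1}$, we have $r_k\le5\kappa C\min\{s_{j_1},\sigma(s_{j_1})\}$. Also, $s_{j_2}\le2\kappa CK^{-3}r_k$. Since $10\kappa^2C^2K^{-3}\le90/256<\frac12$, we get

$$s_{j_2}\le\tfrac12\min\{s_{j_1},\sigma(s_{j_1})\}.$$

Let $\xi_0,\xi_1,\dots$ be the values of $s_k$ at the starts of the $M$-regular blocks from $j$ on. As $s_k$ is nonincreasing,

$$
\xi_0\le s,\qquad \xi_{i+1}\le\tfrac12\min\{\xi_i,\sigma(\xi_i)\}.\tag{16}
$$

By the definition of $\sigma$,

$$\#\{i:\sigma(\xi_i)>0\}=\sum_{\tau\le\xi_0}\ \sum_{i:\,\xi_i\ge\tau}\frac{\tau^2}{\sigma(\xi_i)^2}.$$

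Fix a margin $\tau\le\xi_0$, and let $i'$ be the last index with $\xi_{i'}\ge\tau$. Then $\sigma(\xi_{i'})\ge\tau$. For $i<i'$, (16) gives $\sigma(\xi_i)\ge2\xi_{i+1}\ge2^{i'-i}\tau$. The inner sum is therefore at most $\sum_{l\ge0}4^{-l}=\frac43$.

Consequently, $\sigma(\xi_i)>0$ for at most $\frac43m(s)$ indices. Once $\sigma(\xi_i)=0$, all later terms vanish by (16), and the corresponding blocks start at $z^*$. ∎

### 5.3 Rate of convergence and finite termination

We can now prove the main result. Recall that $r_0$ and the margins refer to the problem scaled to $\|H\|=1$.

**Theorem 5.5.** *Let $\{z^k\}$ be generated by PSOI for (1) in exact arithmetic, with $z^0\in\Omega$, $\Gamma>0$ and $\alpha\in(0,2\|H\|^{-1})$. Let $M$ be any value allowed by Lemma 5.1, and define $\ell,K,T$ by (11) and (13). Then the following statements hold.*

*(i) For all $k\ge0$,*

$$\|\nu(z^k)\|\le2K\exp\left(-\frac{k}{2K(\ell+1)}\right)\|\nu(z^0)\|.$$

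*(ii) The algorithm stops at $z^*$ after $k^*\le4nT$ iterations.*

*(iii) For every $s>0$,*

$$k^*\le T\left(2+\ln(1+r_0/s)+\tfrac43m(s)\right).$$

*With choice (a) of Lemma 5.1, which is always allowed, or with choice (c), the constants $\ell,K,T$ depend only on $\kappa$, $\Gamma$ and $\alpha\|H\|$.*

*Proof.* All cycles are $M$-regular by Lemma 5.1.

(i) At least $i=\lfloor k/(\ell+1)\rfloor$ cycles are completed by iteration $k$. Lemma 5.2 gives $r_k\le C\sqrt K e^{-i/(2K)}r_0$. It remains to use $C\sqrt K\le\frac32K$ and $\frac32e^{1/(2K)}\le\frac32e^{1/16}<2$.

(ii) By Lemma 5.4 with $j=0$ and $s=s_0$, at most $1+8n/3\le4n$ blocks start at a point different from $z^*$.

(iii) Let $j$ be the end of the first $i=1+\lfloor\ln(1+r_0/s)\rfloor$ blocks. By Lemma 5.2,

$$s_j\le2\kappa CK^{-6i}r_0\le K^{2-6i}r_0\le e^{-i}r_0\le s.$$

By Lemma 5.4, at most $1+\frac43m(s)$ further blocks are needed. ∎

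For fixed $\alpha\|H\|$, and for $\Gamma$ either fixed or equal to $6\sqrt\kappa$, we have $\ell=O(\kappa\log2\kappa)$ and $K=O(\kappa M^2)$. Choices (a), (b) and (c) thus give the first three rows of the table in Section 1. The last row follows from the next theorem.

**Theorem 5.6.** *Let $\{z^k\}$ be as in Theorem 5.5. Put $M=1+\Gamma^{-1}$ and $d_{\min}=\min_id_i$, and define $T$ by (13). Then*

$$k^*\le T\left(4n+\frac{4\kappa M\theta_0}{c(1-\theta_0)}\,\frac{\|d\|}{d_{\min}}\right).$$

*In particular, if the sides of $\Omega$ are equal and $\Gamma$ and $\alpha\|H\|$ are fixed, then $k^*=O((n+\kappa\sqrt n)\kappa^2\log^22\kappa)$.*

*Proof.* We count the cycles that are not $M$-regular. By the proof of Lemma 5.1, such a cycle starts at some $z^a$ and ends with a proportioning step at some $z^b$. Write $\beta=\beta(z^b)$ and $\epsilon_k=\sqrt{2E_k}$.

Since (12) fails and $M\ge1$, (14) gives $(\theta-\theta_0)r_a<\theta_0\|z^b-z^a\|_H\le\theta_0\|d\|$. Hence

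$$
\epsilon_b\le\sqrt\kappa\,r_a\le\frac{2\sqrt\kappa\,\theta_0\|d\|}{1-\theta_0}.\tag{17}
$$

Moreover, $\alpha\|\beta\|>d_{\min}$. Otherwise $\chi(z^b)=\|\beta\|$, and Lemma 3.1 would give $r_{b+1}\le M\|\beta\|\le M\sqrt{D/c}$. It follows that $|\tilde\beta_i|\ge|\beta_i|d_{\min}/(\alpha\|\beta\|)$ for every $i$, so $\chi(z^b)^2\ge d_{\min}\|\beta\|/2$.

Since $z^b$ is not proportional, $\|\beta\|\ge r_b/M\ge\epsilon_b/(M\sqrt\kappa)$. Lemma 3.1 now gives

$$
\epsilon_b-\epsilon_{b+1}\ge\frac{\epsilon_b^2-\epsilon_{b+1}^2}{2\epsilon_b}\ge\frac{c\,\chi(z^b)^2}{\epsilon_b}\ge\frac{c\,d_{\min}}{2M\sqrt\kappa}.\tag{18}
$$

The sequence $\epsilon_k$ is nonnegative and nonincreasing. The number of cycles that are not $M$-regular is therefore at most the quotient of the right-hand sides of (17) and (18). The same bound holds for the number of blocks that are not $M$-regular. By Lemma 5.4, at most $4n$ other blocks start at a point different from $z^*$. ∎

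The order $n$ cannot be improved. The example is the familiar tridiagonal one from lower bounds for gradient methods [11]. The same release of one layer at a time is analysed for primal-dual active-set methods in [14].

**Proposition 5.7.** *For every $\kappa>1$ and $n\ge1$, there are a problem (1) on a box with equal sides, with condition number at most $\kappa$, and a point $z^0$ such that $k^*\ge n$ for all admissible $\Gamma$ and $\alpha$.*

*Proof.* We give the data before scaling. Let $\rho=(\kappa-1)/(\kappa+1)$, and let $H$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $-\rho/2$. Its spectrum lies in $[1-\rho,1+\rho]$, so its condition number is at most $\kappa$. Take $h=(-1,0,\dots,0)^T$, $\Omega=[0,\kappa]^n$ and $z^0=0$.

All entries of $H^{-1}=\sum_{j\ge0}(I-H)^j$ are positive, and $\|H^{-1}h\|\le(\kappa+1)/2<\kappa$. Thus $z^*=-H^{-1}h$, and all its entries are positive.

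Suppose that $z_i^k=0$ for $i>k$. A Newton step does not move these coordinates. A proportioning step does not move those with $i>k+1$, since $g_i(z^k)=0$ there. By induction, $z^k_n=0$ for all $k<n$. ∎

## 6. Independence of the prediction horizon

For the regulator problem (2), few margins are small, and Theorem 5.5(iii) removes the dependence on $n$. It is well known that the constraints of a regulator become inactive after finitely many stages [17]. We quantify this with a standard Lyapunov function from MPC stability theory; compare [9].

**Theorem 6.1.** *Let $A$ be Schur stable in (2), and fix $\Gamma>0$ and $\alpha\|H\|\in(0,2)$. There is a constant $c_0$, independent of $N$, $x$ and $z^0\in\Omega$, such that PSOI in exact arithmetic stops at the solution after*

$$k^*\le c_0\bigl(1+\ln(1+\|x\|+\|z^0\|)\bigr)$$

*iterations.*

*Proof.* All constants below are independent of $N$, $x$ and $z^0$. By (3), we can use one value of $\kappa$, and hence of $T$, for all $N$. After scaling, $r_0\le\|z^0\|+c_1\|x\|/\lambda_{\min}(R)$.

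Let $x_k,u_k$ be the optimal trajectory, and let $f_k$ be its cost from stage $k$ on, including the terminal term. Replacing the inputs from stage $k$ on by zero is feasible. Optimality and the stability of $A$ therefore give $0\le f_k\le c_2\|x_k\|^2$. Also,

$$f_{k+1}\le f_k-\tfrac12\lambda_{\min}(R)\|u_k\|^2.$$

The matrix $S=\sum_{j\ge0}(A^j)^TA^j$ satisfies $S-A^TSA=I$. By Young's inequality, there is $c_3\ge0$ with

$$x_{k+1}^TSx_{k+1}\le x_k^TSx_k-\tfrac12\|x_k\|^2+c_3\|u_k\|^2.$$

Put $Y_k=x_k^TSx_k+2(c_3+1)f_k/\lambda_{\min}(R)$. Then, for some $c_4\ge1$,

$$0\le Y_k\le c_4\|x_k\|^2,\qquad Y_{k+1}\le Y_k-\tfrac12\|x_k\|^2-\|u_k\|^2.$$

Consequently,

$$\|u_k\|^2\le Y_k\le c_4\left(1-\frac1{2c_4}\right)^k\|x\|^2.$$

Choose $s>0$ such that $\underline u_i\le-2s$ and $\bar u_i\ge2s$ for all $i$. There is an integer $N_0\le c_5(1+\ln(1+\|x\|))$ such that $\|u_k\|<s$ whenever $N_0\le k<N$. At these stages, the entries of $g^*$ vanish and the distances to both bounds exceed $s$. Hence $m(s)\le2n_uN_0$, and Theorem 5.5(iii) proves the claim. ∎

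**Remark 1.** Summing the last displayed estimate gives $\|z^*\|\le c_6\|x\|$. The bound is therefore uniform in $N$ for $z^0=0$. It is also uniform in $N$ for the warm start obtained by shifting the solution for a previous state $x'$ and appending a zero input. In that case, $k^*=O(1+\ln(1+\|x\|+\|x'\|))$.

## 7. Conclusion

The convergence theorem of [16] has been strengthened, without changing the algorithm or adding hypotheses, to a dimension-independent linear rate and exact termination. For fixed $\kappa>1$, $\Gamma$ and $\alpha\|H\|$, the worst-case number of iterations of PSOI is $\Theta(n)$. For the regulator problem with a Schur stable plant, it is bounded independently of the horizon when the state and the initial iterate have bounded norms.

The constants are far larger than the iteration counts observed in [16]. We have not determined their optimal dependence on $\kappa$. In particular, we leave open whether a bound linear in $n$ and polynomial in $\kappa$ holds for arbitrary boxes with a fixed $\Gamma$.
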